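# The Price of Recalibration in System-Optimal Routing with User Constraints

Claude

*Autonomous unpublished manuscript*

The route-guidance system of Jahn, Möhring, Schulz, and Stier-Moses minimizes total travel time over paths whose normal length is within a factor φ of the shortest. If normal lengths are equilibrium travel times, it never does worse than the equilibrium, but those travel times cease to be accurate once the system is in use. We ask what happens when the system is calibrated on the traffic that it creates itself. With a suitable rule for ties, such self-calibrated flows exist, and every user is within a factor φ of the fastest route. We determine their exact worst-case inefficiency for every φ and for polynomial latency functions with nonnegative coefficients, a constant term, and any prescribed set of further exponents. If all congestion terms have the same exponent, the bound decreases from the price of anarchy to 1 as φ grows. If all exponents up to p are allowed, it is exponential in p for every fixed φ > 1, and we compute the rate. The worst case is approached by instances that have only one self-calibrated flow. Exponentially bad self-calibrated flows also occur with a single origin–destination pair.

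**Keywords:** route guidance; constrained system optimum; fixed points; price of anarchy; approximate equilibria

## 1. INTRODUCTION

Drivers will follow a route-guidance system only if the routes it proposes are not much slower than the alternatives. Jahn et al. [11] built this requirement into a tractable model. Each arc receives a *normal length*, which is an estimate of its travel time. Total travel time is then minimized over the paths whose normal length is at most φ times that of a shortest path. Schulz and Stier-Moses [17] analyzed this model and made the case for using travel times at user equilibrium as the estimates. With that choice, the guided flow never costs more than the equilibrium.

The estimates, however, describe a network without guidance. Once the system operates, travel times change, and the factor φ no longer limits the detours that drivers experience. Even for affine latency functions and φ = 1, one user may travel twice as long as another with the same origin–destination (OD) pair [17]. Schulz and Stier-Moses point out that normal lengths must be fixed before the optimization. But an operator can measure the new travel times and optimize again, and a system fed with live data does so automatically. How efficient is the traffic pattern in which this feedback comes to rest?

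We call such a pattern *self-calibrated*, and we answer the question exactly for polynomial latency functions with nonnegative coefficients. The answer depends on which exponents occur, and not only on the largest one. If all latency functions have the form $c+c'v^p$ with a common $p$, the worst-case ratio to the system optimum is

$$\left(1-\Big(1-\frac{\varphi}{p+1}\Big)\Big(\frac{\varphi}{p+1}\Big)^{1/p}\right)^{-1}\qquad\text{for }1\le\varphi\le p+1 .$$

This decreases from the price of anarchy to 1. Allowing one intermediate exponent pushes the ratio above the price of anarchy when φ is slightly larger than 1. Allowing all exponents up to $p$ makes it $e^{(\delta(\varphi)+o(1))p}$ for every fixed φ > 1, with an explicit $\delta(\varphi)>0$. Selfish routing loses only a factor of order $p/\ln p$. Hence, a system with accurate data, full compliance, and total travel time as its objective can be exponentially worse than no system at all. A better starting point does not help, because our worst-case instances have a unique self-calibrated flow.

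Section 2 defines self-calibrated flows, establishes their existence and fairness, and discusses earlier work. Section 3 determines their worst-case efficiency. Section 4 shows that they never cost more than the equilibrium on parallel arcs, whereas general networks admit an exponential loss even with one OD pair.

## 2. PRELIMINARIES

An instance consists of a directed multigraph with arc set $A$, a finite set $K$ of OD pairs with demands $d_k>0$, and a latency function $\ell_a$ for each arc. Let $\mathcal P_k\neq\emptyset$ be the set of simple paths of pair $k$. A flow $x$ assigns values $x_P\ge0$ to paths so that $\sum_{P\in\mathcal P_k}x_P=d_k$ for all $k$. We write $x_a$ for the flow on arc $a$, and set $\ell_P(x):=\sum_{a\in P}\ell_a(x_a)$ and $T_k(x):=\min_{P\in\mathcal P_k}\ell_P(x)$. The cost of $x$ is $C(x):=\sum_a x_a\ell_a(x_a)$. A user equilibrium $f^{\rm UE}$ uses only fastest paths, and a system optimum $f^{\rm SO}$ minimizes $C$.

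Throughout, $D$ is a finite set of nonnegative real exponents with $0\in D$ and $p:=\max D>0$. We put $\gamma:=p+1$. Latency functions belong to

$$\mathcal L_D:=\Big\{v\mapsto\sum_{j\in D}c_jv^j:\ c_j\ge0\Big\}.$$

The marginal cost $\ell^*(v):=(v\ell(v))'=\sum_j(j+1)c_jv^j$ satisfies $\ell\le\ell^*\le\gamma\ell$. As $C$ is convex, a flow on a given set of allowed paths has minimum cost if and only if every used path has the least marginal cost $\ell_P^*(x)$ among the allowed paths of its OD pair [3].

Given normal lengths $\tau_a\ge0$ and a tolerance factor $\varphi\ge1$, a path is allowed if its normal length is at most φ times the smallest one for its OD pair. A *constrained system optimum* is a cheapest flow on the allowed paths.

### 2.1. Self-Calibrated Flows

We call $x$ an *exact fixed point* if it is a constrained system optimum for the normal lengths $\tau_a=\ell_a(x_a)$. Exact fixed points need not exist. Take two parallel arcs with latencies $v$ and $1$, unit demand, and $1<\varphi<2$. If the first arc carries at least $1/\varphi$, both arcs are allowed, and the optimization puts $1/2$ on it. Otherwise, the second arc is forbidden, and the first receives everything. The natural resting point is $1/\varphi$, where the second arc lies exactly on the tolerance limit. We therefore let the system ration paths that lie on the limit.

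**Definition 2.1.** A path $P\in\mathcal P_k$ is *short* at a flow $x$ if $\ell_P(x)<\varphi T_k(x)$, and *borderline* if $\ell_P(x)=\varphi T_k(x)$. It is *recommendable* if it is short or borderline and

$$\ell^*_P(x)\le\ell^*_Q(x)\quad\text{for every short path }Q\in\mathcal P_k .$$

A flow $x$ is *self-calibrated* if every path that it uses is recommendable at $x$.

For φ = 1, the self-calibrated flows are the user equilibria. For general φ, they include the limits of two procedures. *Repeated optimization* lets $x^{r+1}$ be a constrained system optimum for the normal lengths $\ell_a(x_a^r)$. An *averaging run* starts at any flow and reroutes a share of the users in each round:

$$x^{r+1}=(1-h_r)x^r+h_rz^r,\qquad h_r\in(0,1],\quad h_r\to0,\quad \sum_rh_r=\infty .$$

Here, $z^r$ is any flow on paths that are recommendable at $x^r$. For example, $z^r$ may use a path of least marginal cost among those within a factor φ of the currently fastest one. This is the subproblem of the Frank–Wolfe-type algorithm in [11], with current travel times as normal lengths.

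**Lemma 2.2.**

1. *Every exact fixed point is self-calibrated. A self-calibrated flow at which no path is borderline is an exact fixed point.*
2. *Every instance has a self-calibrated flow.*
3. *If repeated optimization or an averaging run converges, its limit is self-calibrated.*

**Proof.** Part 1 is the optimality condition stated above.

For part 2, note that each OD pair has a recommendable path, namely one of least marginal cost among its short and borderline paths. Moreover, the set of flows at which a given path is recommendable is closed, because a path that is short at $x$ is short near $x$. The map that sends $x$ to the set of flows on paths recommendable at $x$ thus has nonempty convex values and a closed graph. Kakutani's theorem provides a fixed point.

For part 3, let $x^r\to x$ and $x_P>0$ with $P\in\mathcal P_k$. In an averaging run, $P$ is recommendable infinitely often, since otherwise $x_P^r\to0$. By closedness, it is recommendable at $x$. Under repeated optimization, for large $r$ we have $\ell_P(x^r)\le\varphi T_k(x^r)$ and $\ell_P^*(x^{r+1})\le\ell_Q^*(x^{r+1})$ for every $Q\in\mathcal P_k$ that is short at $x$. Taking limits completes the proof. ∎

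Recalibration turns φ into a guarantee on experienced travel times.

**Lemma 2.3.** *If $P\in\mathcal P_k$ is recommendable at $x$, then*

$$\ell_P(x)\le\varphi T_k(x)\qquad\text{and}\qquad\ell_P^*(x)\le\gamma T_k(x).\tag{2.1}$$

*If $\varphi\ge\gamma$, every self-calibrated flow is a system optimum.*

**Proof.** The first inequality holds by definition. Let $R$ be a fastest path. If $R$ is short, then $\ell_P^*\le\ell_R^*\le\gamma T_k$. Otherwise, $\varphi T_k=T_k$, and $\ell_P^*\le\gamma\ell_P\le\gamma T_k$. If $\varphi\ge\gamma$, every path $Q$ that is not short has $\ell_Q^*\ge\ell_Q\ge\gamma T_k\ge\ell_P^*$. In that case, $P$ has the least marginal cost among all paths in $\mathcal P_k$. ∎

### 2.2. The Price of Anarchy

For $j>0$, put $\beta_j:=j(j+1)^{-1-1/j}$, and let $\beta_0:=0$. The price of anarchy, which is the supremum of $C(f^{\rm UE})/C(f^{\rm SO})$, equals $\alpha_p:=(1-\beta_p)^{-1}=\Theta(p/\ln p)$ for the class $\mathcal L_D$ [10, 15]. With equilibrium travel times as normal lengths, $f^{\rm UE}$ uses only allowed paths, so constrained system optima inherit the bound $\alpha_p$ [17].

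By (2.1), self-calibrated flows are φ-approximate equilibria. Christodoulou et al. [9] studied the best and worst flows of that kind. For affine functions and $\varphi\le2$, their worst-case ratios to the optimum are $4/(\varphi(4-\varphi))$ and $4\varphi/(4-\varphi)$, respectively. Kleer and Schäfer [14] compared approximate equilibria with exact ones, and Cheng and Jiang [7] recently obtained tight bounds for this comparison with polynomial latencies. To our knowledge, bounds on the worst approximate equilibrium are the only previous guarantees that apply to self-calibrated flows. They deteriorate as φ grows. The matching examples say little about our question, because they select a bad flow from a set that always contains $f^{\rm UE}$.

Other work seeks efficient flows subject to constraints on experienced travel times [1, 2, 12]. A planner who solves that problem anticipates how the flow moves the constraints, and the problem is NP-hard [2]. A self-calibrating system takes the constraints as it finds them. The idea that guidance should be a fixed point of its own effects goes back to work on anticipatory route guidance [5, 13]. It is also known that users who follow marginal costs can do harm when mixed with selfish users [6]. In our setting, all users follow the same rule.

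## 3. EFFICIENCY

The cases φ = 1 and $\varphi\ge\gamma$ were settled above, so we assume $1<\varphi<\gamma$. For $j>0$ and $y\ge0$, let

$$b_j(y):=\max_{t\ge0}\,(yt-t^{j+1})=j\Big(\frac y{j+1}\Big)^{1+1/j}=\beta_jy^{1+1/j}.$$

The maximum is attained at $t=(y/(j+1))^{1/j}=b_j'(y)$. For $y\le1$, the same maximization gives $b_0(y)=0$. Define

$$\bar\jmath:=\frac\gamma\varphi-1,\qquad J:=\{j\in D:j<\bar\jmath\},\qquad\nu_j:=\frac{\bar\jmath-j}{p-j}\quad(j\in J).$$

Note that $0\in J$, $0<\nu_j<1$, and $(1-\nu_j)j+\nu_jp=\bar\jmath$. Finally, let

$$H_j(\lambda):=\lambda-(1-\nu_j)b_j(\lambda)-\nu_jb_p(\varphi\lambda),\qquad\omega:=\max_{0\le\lambda\le1}\ \min_{j\in J}H_j(\lambda).\tag{3.1}$$

Each $H_j$ is concave, with $H_j(0)=0$ and $H_j'(0)=1$. Hence, $\omega>0$. We call $\rho^\varphi(D):=1/\omega$ the *price of recalibration*, a name justified by our main result.

**Theorem 3.1.** *Let $1<\varphi<\gamma$, and consider latency functions in $\mathcal L_D$.*

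1. *Every self-calibrated flow $x$ satisfies $C(x)\le\rho^\varphi(D)\,C(f^{\rm SO})$.*
2. *For every $\rho'<\rho^\varphi(D)$, there is an instance with exactly one self-calibrated flow $x^\circ$, and $C(x^\circ)>\rho'C(f^{\rm SO})$. This flow is an exact fixed point, and every averaging run converges to it.*

We prove the two parts in Sections 3.1 and 3.2, and evaluate the bound afterwards.

### 3.1. The Upper Bound

A path of the system optimum can be passed over for two reasons: it is too slow, or its marginal cost is too high. We look for one combination of latency and marginal cost that is controlled in both cases.

Fix a maximizer $\lambda\in(0,1]$ in (3.1). Put $y:=\varphi\lambda$ and $u:=(y/\gamma)^{1/p}<1$, so that $b_p(y)=pu^\gamma$. For $j\in D$ with $j<p$, let

$$w_j:=\frac{b_p(y)-b_j(\lambda)}{p-j},$$

and let $w$ be the smallest of these numbers. The maximum that defines $b_j(\lambda)$ is attained at some $t\le1$, so $b_j(\lambda)\le b_p(y)$ for all $j\in D$. Therefore,

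$$0\le w\le w_0=u^\gamma\le y/\gamma<1.\tag{3.2}$$

If $\bar\jmath\le j<p$, then $\lambda/(j+1)\le u^p$, which gives $b_j(\lambda)\le ju^\gamma$ and $w_j\ge w_0$. Thus, the minimum $w$ is attained in $J$. As $H_j(\lambda)=\lambda-b_p(y)+(p-\bar\jmath)w_j$, we obtain

$$\omega=\lambda-b_p(y)+(p-\bar\jmath)w.\tag{3.3}$$

**Lemma 3.2.** *Let $B_j:=\max\{\lambda,\ y-w(p-j)\}$. For all $j\in D$ and $t\ge0$,*

$$B_jt\le t^{j+1}+b_p(y)-w(p-j).$$

**Proof.** We first show that

$$y-1\le wp.\tag{3.4}$$

This is clear if $y\le1$, so let $y>1$ and consider $i\in D$ with $i<p$. We claim that some $s\in[1-i/p,1]$ satisfies $s-s^{p+1}\ge\beta_i$. For $i=0$, take $s=1$. For $i>0$, take $s=\max\{(i+1)^{-1/i},\,1-i/p\}$. Then $s^p\le\max\{1/(i+1),e^{-i}\}=1/(i+1)$, and so $s(1-s^p)\ge(i+1)^{-1/i}\,i/(i+1)=\beta_i$. It follows that

$$b_p(y)\ge(y-1)s+s-s^{p+1}\ge(y-1)(1-i/p)+b_i(\lambda).$$

This says that $pw_i\ge y-1$, which proves (3.4).

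If $B_j=\lambda$, the lemma follows from $b_j(\lambda)\le b_p(y)-w(p-j)$. Suppose that $B_j=y-w(p-j)$. By (3.2) and (3.4), $B_j\le1+j$. Hence, $B_jt-t^{j+1}$ is nonincreasing for $t\ge1$, and it suffices to consider $t\le1$. In that range, (3.2) and the weighted arithmetic–geometric mean inequality, with weights $1$, $p-j$, and $j$, give

$$t^{j+1}+pu^\gamma-w(p-j)(1-t)\ \ge\ t^{j+1}+(p-j)u^\gamma t+ju^\gamma\ \ge\ \gamma u^pt=yt .$$

This rearranges to the claimed inequality. ∎

**Proof of Theorem 3.1, part 1.** Put $\mu:=\lambda-w\gamma/\varphi$, which is nonnegative by (3.2). Let $P,Q\in\mathcal P_k$ with $x_P>0$, and evaluate all latencies at $x$. If $Q$ is not short, (2.1) yields

$$\mu\ell_P+w\ell_P^*\le(\mu\varphi+w\gamma)T_k=\lambda\varphi T_k\le\lambda\ell_Q.$$

If $Q$ is short, then $\ell_P\le\varphi\ell_Q$ and $\ell_P^*\le\ell_Q^*$, so

$$\mu\ell_P+w\ell_P^*\le\varphi\mu\ell_Q+w\ell_Q^*.$$

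Write $\ell_a(v)=\sum_jc_{a,j}v^j$ and $A_j:=\mu+w(j+1)$. Since $\varphi\mu+w(j+1)=y-w(p-j)$, in both cases

$$\sum_{a\in P}\sum_jA_jc_{a,j}x_a^j\le\sum_{a\in Q}\sum_jB_jc_{a,j}x_a^j .$$

We now proceed as in the variational proof of the price of anarchy [10]. Let $z$ be a system optimum. Multiplying by $x_Pz_Q/d_k$ and summing over $P$, $Q$, and $k$ gives

$$\sum_{a,j}A_jc_{a,j}x_a^{j+1}\le\sum_{a,j}B_jc_{a,j}x_a^jz_a.\tag{3.5}$$

By (3.3), $A_j-\omega=b_p(y)-w(p-j)$. Lemma 3.2 with $t=z_a/x_a$ therefore shows that

$$B_jx_a^jz_a\le z_a^{j+1}+(A_j-\omega)x_a^{j+1},$$

and this extends to $x_a=0$ by continuity. Substituting into (3.5) leaves $\omega C(x)\le C(z)$. ∎

### 3.2. Tight Instances

We read the worst-case instances off the optimality conditions of (3.1), as in the primal–dual method [4]. Geometrically scaled populations are also used to force a unique outcome in lower bounds on the price of stability, for example in [8].

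By the minimax theorem, there is a probability vector $(\xi_j)_{j\in J}$ such that $H:=\sum_j\xi_jH_j$ has maximum ω on $[0,1]$. Let $\lambda>0$ be a maximizer of $H$. Put $c_j:=\xi_j(1-\nu_j)$ for $j\in J$, and $c_p:=\sum_j\xi_j\nu_j>0$. Then

$$\sum_jc_j=1\qquad\text{and}\qquad\sum_j(j+1)c_j=\gamma/\varphi.\tag{3.6}$$

Let $E$ be the set of positive exponents with $c_j>0$. Set $\chi_p:=\varphi$, and $\chi_j:=1$ for all other $j\in E$. Define

$$u_j:=b_j'(\chi_j\lambda),\qquad\theta_j:=c_j\chi_ju_j\quad(j\in E),\qquad\theta_0:=1-\sum_{j\in E}\theta_j=H'(\lambda).$$

The optimality of λ implies $\theta_0\ge0$ and $\theta_0=\lambda\theta_0$. Using $u_j^{j+1}=\chi_j\lambda u_j-b_j(\chi_j\lambda)$, we get

$$\theta_0+\sum_{j\in E}c_ju_j^{j+1}=H(\lambda)=\omega.\tag{3.7}$$

**3.2.1. The Network.** Fix $0<\varepsilon<\varphi-1$ and a large integer $N$. Let $\sigma_p:=(1+\varepsilon)/\varphi$, and let $\sigma_j:=1+2\varepsilon$ for all other $j\in E$. There is one OD pair $(s_n,t_n)$ for each lattice point $n\in\{0,\dots,N\}^E$. Its length scale and demand are

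$$L_n:=\prod_{j\in E}(\sigma_j/c_j)^{n_j}\qquad\text{and}\qquad d_n:=1/L_n .$$

The *spine* of $n$ is a directed path on new nodes, with one arc $(n,j)$ for each $j\in E\cup\{0\}$. The *load* of this arc is its flow divided by $d_n$. At load $v$, its latency is $c_jL_nv^j$, so it contributes $c_jv^{j+1}$ to the cost. Zero-latency arcs join $s_n$ to the start of the spine and the end of the spine to $t_n$. This gives the *main path* $P_n$.

If all coordinates of $n$ are less than $N$, we call $n$ *inner* and give it further paths. Let $e_j$ denote the $j$th unit vector.

- For each $j\in E$, zero-latency arcs join $s_n$ to the tail of $(n+e_j,j)$, and the head of that arc to $t_n$. We denote the resulting path by $Q_{n,j}$. By its load we mean the load $v$ of $(n+e_j,j)$. Its latency is $\sigma_jL_nv^j$.
- A *bypass* arc of constant latency $(1+2\varepsilon)L_n$ joins $s_n$ to $t_n$.

No arc enters an origin or leaves a destination, and the spines are disjoint. Hence, there are no other $s_n$–$t_n$ paths.

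Let $x^\circ$ route all demand on the main paths. All loads equal 1, and $C(x^\circ)=(N+1)^{|E|}$. By (3.6), $P_n$ has latency $L_n$ and marginal cost $\gamma L_n/\varphi$. For inner $n$, the fastest path is $Q_{n,p}$, so the tolerance limit is $(1+\varepsilon)L_n$. The path $Q_{n,p}$ has a larger marginal cost than $P_n$, and all remaining paths exceed the limit. Thus, $x^\circ$ is an exact fixed point. In words, a fast but congestion-sensitive route sets the limit. The system declines to use that route, yet its presence rules out the other alternatives.

For comparison, let each inner pair send a share $\theta_j$ of its demand along $Q_{n,j}$ and a share $\theta_0$ along its bypass. For $n\in\{1,\dots,N-1\}^E$, arc $(n,0)$ is then empty, and arc $(n,j)$ has load $\theta_j\sigma_j/c_j\le(1+2\varepsilon)u_j$. By (3.7), the spine and bypass of $n$ together cost at most $(1+2\varepsilon)^\gamma\omega$. Each of the other $O(N^{|E|-1})$ lattice points contributes an amount bounded independently of $N$. Consequently,

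$$\liminf_{N\to\infty}\frac{C(x^\circ)}{C(f^{\rm SO})}\ge\frac1{(1+2\varepsilon)^\gamma\omega}.\tag{3.8}$$

**3.2.2. Convergence and Uniqueness.** It remains to show that the system cannot settle anywhere else.

**Lemma 3.3.** *Every averaging run on this instance converges to $x^\circ$.*

**Proof.** Choose $\eta>0$ with $(1+\varepsilon)(1+\eta)^p<1+2\varepsilon$. In particular, $(1+\eta)^p<1+\varepsilon$. The following hold for every flow and every inner $n$.

(a) *If all arcs in the spine of $n$ have load at most $1+\eta$, and $Q_{n,p}$ has load at least 1, then $Q_{n,p}$ is not recommendable.*

Suppose that it is. Its marginal cost is γ times its latency, so (2.1) forces it to be a fastest path. Then $\varphi T_n\ge(1+\varepsilon)L_n>(1+\eta)^pL_n\ge\ell_{P_n}$, and $P_n$ is short. Moreover, $\ell^*_{P_n}\le(1+\eta)^p\gamma L_n/\varphi<\ell^*_{Q_{n,p}}$. This is a contradiction.

(b) *If $Q_{n,p}$ has load at most $1+\eta$, then the bypass is not recommendable, and neither is any $Q_{n,j}$ with $j\ne p$ and load at least 1.*

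Indeed, $\varphi T_n\le(1+\varepsilon)(1+\eta)^pL_n<(1+2\varepsilon)L_n$.

Now consider an averaging run.

(c) *Suppose that, in all sufficiently late rounds, $Q_{n,j}$ is not recommendable whenever its load $v^r$ is at least 1. Then $\limsup v^r\le1$.*

To see this, note that $P_{n+e_j}$ is the only other path through $(n+e_j,j)$. The load of this arc under $z^r$ is always bounded by a constant $M$, and it is at most 1 when $z^r$ avoids $Q_{n,j}$. For large $r$, therefore,

$$(v^{r+1}-1)^+\le\max\{(1-h_r)(v^r-1)^+,\ Mh_r\}.$$

The assumptions on $h_r$ imply that $(v^r-1)^+\to0$.

We next prove, by induction on $\sum_jn_j$, that the load of every arc $(n,j)$ has limit superior at most 1. If $j=0$, or if $n-e_j$ is not an inner lattice point, only $P_n$ contains the arc, and the claim is clear. Otherwise, let $n':=n-e_j$. By induction, all loads in the spine of $n'$ are eventually at most $1+\eta$. By (a) and (c), the load of $Q_{n',p}$ has limit superior at most 1. By (b) and (c), the same then holds for all other paths $Q_{n',i}$. The load of $(n,j)$ is that of $Q_{n',j}$, which completes the induction.

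In particular, (b) shows that bypasses are eventually never recommendable, so their flows tend to 0. Finally, we use downward induction on $\sum_jn_j$ to show that the flow on $P_n$ tends to $d_n$. This is trivial if $n$ is not inner. If $n$ is inner, the flow on $P_{n+e_j}$ alone contributes a load tending to 1 to the arc $(n+e_j,j)$. Hence, the flow on each $Q_{n,j}$ tends to 0, and the claim follows. ∎

**Proof of Theorem 3.1, part 2.** Every self-calibrated flow $x$ yields a constant averaging run, by taking $z^r=x$. Lemma 3.3 thus implies $x=x^\circ$. By (3.8), it suffices to choose ε small and then $N$ large. ∎

### 3.3. A Common Exponent

Planners often use functions of the form $c+c'v^p$ with the same exponent on every arc. In that case, tolerance improves the worst-case guarantee.

**Corollary 3.4.** *For $1<\varphi<\gamma$,*

$$\rho^\varphi(\{0,p\})=\left(1-\Big(1-\frac\varphi\gamma\Big)\Big(\frac\varphi\gamma\Big)^{1/p}\right)^{-1}.$$

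*This is strictly decreasing in φ, with limits $\alpha_p$ and $1$ at the ends of the interval. For affine functions, it equals $4/(3+(\varphi-1)^2)$.*

**Proof.** Here, $J=\{0\}$ and $\nu_0=(\gamma-\varphi)/(\varphi p)$. As $H_0$ is concave and $H_0'(1)=1-(\varphi/\gamma)^{1/p}(\gamma-\varphi)/p>0$, we have $\omega=H_0(1)$. This gives the formula. The function $(1-s)s^{1/p}$ decreases strictly from $\beta_p$ to 0 on $[1/\gamma,1]$. ∎

The formula has derivative zero at φ = 1, so a small tolerance brings only a second-order gain. For affine functions and φ = 3/2, it equals 16/13, whereas the bound for arbitrary approximate equilibria is 12/5.

The corollary does not say that self-calibrated flows beat the equilibrium on each instance. Let φ = 3/2, and let two OD pairs share an arc $a$ with latency $v$. The first pair has demand 2 and chooses between $a$ and an arc of latency 3. The second has demand 5/2 and three paths: arc $a$ followed by an arc of latency 4, an arc of latency 6, and an arc of latency $8v$. Route the first pair on its constant arc, and split the second as $(2,0,1/2)$. This flow is self-calibrated and costs 20. The equilibrium costs 19.

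### 3.4. Mixed Exponents

The price of anarchy depends only on the largest exponent. The price of recalibration does not, and $\{0,p\}$ is the only set of exponents for which it never exceeds $\alpha_p$.

**Corollary 3.5.** *If $D$ contains an exponent $j$ with $0<j<p$, then $\rho^\varphi(D)>\alpha_p$ for all $\varphi>1$ sufficiently close to 1.*

**Proof.** As $\varphi\downarrow1$, we eventually have $j\in J$, and $H_j'(1)\to1-\gamma^{-1/p}>0$. By concavity, $\omega\le H_j(1)$ for such φ. The expression

$$1-H_j(1)=(1-\nu_j)\beta_j+\nu_j\beta_p\varphi^{\gamma/p}$$

equals $\beta_p$ at φ = 1, where its derivative with respect to φ is $\gamma(p\beta_j-j\beta_p)/(p(p-j))$. This is positive because $\beta_j/j=(j+1)^{-1-1/j}$ is strictly decreasing in $j$. ∎

For small degrees, the excess is modest. With $p=4$ and φ = 5/4, the price of recalibration is about 2.129 for $D=\{0,4\}$ and about 2.246 for $D=\{0,1,2,3,4\}$, while $\alpha_4\approx2.151$. For large degrees, the order of growth changes.

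For $0\le m\le1/\varphi$ and $\delta>0$, define

$$\nu(m):=\frac{1/\varphi-m}{1-m},\qquad\Gamma(\delta):=\max_{0\le m\le1/\varphi}\Big((1-\nu(m))e^{-\delta/m}+\nu(m)\varphi e^{-\delta}\Big),$$

where $e^{-\delta/0}:=0$. The function Γ is continuous and strictly decreasing.

**Theorem 3.6.** *Fix $\varphi>1$. The equation $\Gamma(\delta)=1$ has a unique solution $\delta(\varphi)$, and*

$$\lim_{p\to\infty}\frac1p\ln\rho^\varphi(\{0,1,\dots,p\})=\delta(\varphi),\qquad\frac{\varphi-1}{\varphi(4\varphi-3)}\le\delta(\varphi)\le\min\Big\{\ln\varphi,\frac1{e\varphi}\Big\}.$$

**Proof.** Taking $m=1/(2\varphi)$ and using $e^{-s}\ge1-s$ gives

$$\Gamma(\delta)\ge1+\frac{\varphi-1-\delta\varphi(4\varphi-3)}{2\varphi-1}.$$

On the other hand, $\Gamma(\ln\varphi)\le1$. For $\delta=1/(e\varphi)$, the inequality $e^{-s}\le1/(es)$ gives $e^{-\delta/m}\le\varphi m$. As $(1-\nu(m))m+\nu(m)=1/\varphi$, it follows that $\Gamma(\delta)\le1$ for this δ as well. This proves the existence of $\delta(\varphi)$ and the stated bounds.

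For $j\in J$, the quotient

$$\frac{H_j(\lambda)}\lambda=1-(1-\nu_j)\beta_j\lambda^{1/j}-\nu_j\beta_p\varphi^{1+1/p}\lambda^{1/p}$$

is nonincreasing in λ; the middle term is absent for $j=0$. Fix $\delta>0$, put $\lambda=e^{-\delta p}$, and let $p\to\infty$. Uniformly in $j\in J$, we have $\nu_j-\nu(j/p)\to0$ and $(1-\beta_j)e^{-\delta p/j}\to0$. The latter holds because $\beta_j\to1$ as $j\to\infty$. The points $j/p$ lie in $[0,1/\varphi]$ and become dense in it. Hence, $\min_jH_j(\lambda)/\lambda\to1-\Gamma(\delta)$.

If $\delta>\delta(\varphi)$, this limit is positive, so $\omega=\Omega(e^{-\delta p})$. If $\delta<\delta(\varphi)$, then for large $p$ the function $\min_jH_j$ is negative on $[e^{-\delta p},1]$. As $H_j(\lambda)\le\lambda$ everywhere, we get $\omega\le e^{-\delta p}$. ∎

Because $\alpha_p$ grows only polynomially, the instances of Section 3.2 can be chosen so that

$$C(x^\circ)\ge e^{(\delta(\varphi)-o(1))p}\,C(f^{\rm UE}).$$

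The same holds with $f^{\rm UE}$ replaced by a constrained system optimum for equilibrium normal lengths. On these instances, keeping the outdated calibration is exponentially better than making it accurate.

## 4. NETWORKS WITH A SINGLE OD PAIR

The price of anarchy is attained on two parallel arcs [15]. In contrast, recalibration can lose against the equilibrium only in more complex networks.

**Observation 4.1.** *In a network of parallel arcs with latency functions in $\mathcal L_D$, every self-calibrated flow $x$ satisfies $C(x)\le C(f^{\rm UE})$.*

**Proof.** Write $f=f^{\rm UE}$, and consider arcs $a$ and $a'$ with $x_a>f_a$ and $x_{a'}<f_{a'}$. Then

$$\ell_{a'}(x_{a'})\le\ell_{a'}(f_{a'})\le\ell_a(f_a)\le\ell_a(x_a)\le\varphi T(x).$$

If $a'$ is short, then $\ell_a^*(x_a)\le\ell_{a'}^*(x_{a'})$. Otherwise, equality holds throughout the chain. Functions in $\mathcal L_D$ are constant or strictly increasing, so both arcs then have the same constant latency and the same marginal cost. It follows that $\nabla C(x)\cdot(f-x)\ge0$, and convexity gives the claim. ∎

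The many OD pairs in Section 3.2 are nevertheless not needed for an exponential loss. The next construction uses the zigzag pattern of the Braess graphs [16], which also appear in work on approximate equilibria [7, 14]. The difficulty is that a path may combine a shortcut that saves time with one that saves marginal cost. We arrange that the shortcuts on any one path have very different sizes, so that the largest decides whether the path is rejected.

**Theorem 4.2.** *For every $\varphi>1$, there is a constant $c>0$ with the following property. For all sufficiently large integers $p$, some instance with one OD pair, $O(p)$ arcs, and latency functions in $\mathcal L_{\{0,\dots,p\}}$ has an exact fixed point $x$ with $C(x)>e^{cp}C(f^{\rm UE})$. The implied constant depends only on φ.*

**Proof.** Choose $q\in(0,1)$ such that $\kappa:=q^{-4}-1<\min\{1/6,\,1-1/\varphi\}$. Then choose an integer $N\ge2$ such that $\zeta:=2q^{N-1}/(1-q^N)$ satisfies

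$$\zeta<1/4\qquad\text{and}\qquad\kappa\zeta<(1-q)q^2 .$$

These constants depend only on φ. Let $m:=\lfloor(\gamma/\varphi-1)/2\rfloor$, which is at least 1 for large $p$. Let $I$ be a positive integer, specified below. For $i\in\mathbb Z$, put $g_i:=q^{|i|}/2$. Set $\pi_i:=g_i$ for $i\le0$, and $\pi_i:=1-g_i$ for $i\ge0$. Then

$$\pi_{i+4}-\pi_i\le\kappa g_i\qquad\text{and}\qquad\pi_{i+3}-\pi_{i+2}\ge(1-q)q^2g_i.\tag{4.1}$$

*The network.* A *line* is a path from the origin $s$ to the destination $t$ with its own internal nodes, at positions $-I,\dots,I+3$. Position $i$ has coordinate $\pi_i$, while $s$ and $t$ have coordinates 0 and 1. The arc between consecutive coordinates $\pi<\pi'$ has latency $(\pi'-\pi)v^j$. On a *U-line*, $j=2m$ before position 0 and $j=m$ after it. On a *V-line*, the two exponents are exchanged.

Under unit flow, each line has latency 1 and marginal cost $M:=1+3m/2$. The marginal cost from $s$ to position $i$ is larger on a U-line than on a V-line by exactly $mg_i$.

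Call two integers equivalent if they are congruent modulo $N$ and are either both negative or both nonnegative. Create one U-line and one V-line for each of the $2N$ classes, and write $U_i$ and $V_i$ for the lines of the class of $i$. For $-I\le i<I$, add two zero-latency arcs, called *jumps*:

- $F_i$ leads from position $i$ on $U_i$ to position $i+4$ on $V_i$.
- $R_i$ leads from position $i+3$ on $V_i$ to position $i+2$ on $U_{i+1}$.

*Its paths.* Put one unit of flow on each line. The latency of an $s$–$t$ path is 1 plus one term for each jump, namely the coordinate of its tail minus that of its head. Likewise, its marginal cost is $M$ plus one term for each jump, namely the marginal cost from $s$ to its tail minus that from $s$ to its head, both measured along the respective line. By (4.1), these terms have the following lower bounds.

| Jump | Latency term | Marginal-cost term |
|---|---|---|
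| $F_i$ | $-\kappa g_i$ | $mg_i-(2m+1)\kappa g_i\ge mg_i/2$ |
| $R_i$ | $(1-q)q^2g_i$ | $-mg_{i+2}\ge-2mg_i$ |

A jump that follows $F_i$ has an index that is equivalent to $i$ and larger than $i$. A jump that follows $R_i$ has an index that is equivalent to $i+1$ and larger than $i+1$. Thus, indices increase by at least $N$ along any walk, and the network is acyclic. Indices can pass from negative to nonnegative only after $R_{-1}$, and the next index is then at least $N$.

Consider a path with at least one jump, and let $i$ be its index of smallest absolute value. By the preceding paragraph, the values $g_{i'}$ of its other jumps sum to at most $\zeta g_i$.

- If the jump with index $i$ is $F_i$, the marginal cost of the path is at least $M+mg_i(1/2-2\zeta)>M$.
- If it is $R_i$, the latency of the path is at least $1+g_i((1-q)q^2-\kappa\zeta)>1$.

In either case, the latency is at least $1-\kappa(1+\zeta)g_i\ge1-\kappa$.

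*The fixed point.* Choose $T\in(1/\varphi,\,1-\kappa)$ so close to $1/\varphi$ that no path has latency in $(1,\varphi T]$. As $T\le M\le\gamma T$, some function in $\mathcal L_{\{0,p\}}$ has value $T$ and marginal cost $M$ at flow $1/2$. Add an arc from $s$ to $t$ with this latency function, and set the demand to $4N+1/2$.

Let $x$ put one unit on each line and $1/2$ on the new arc. That arc is the fastest path, so the allowed paths are exactly those of latency at most 1. All of them have marginal cost at least $M$, with equality on the used paths. Hence, $x$ is an exact fixed point, and $C(x)\ge4N$.

*A cheaper flow.* Start with one unit on each line and none on the direct arc. Augment by one unit along the following zigzag. Follow $U_{-I}$ to position $-I$. For $i=-I,\dots,I-1$, take $F_i$, go back one arc on $V_i$, take $R_i$, and, unless $i=I-1$, go back one arc on $U_{i+1}$. Finish along $U_I$ from position $I+1$.

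The arcs traversed backward are distinct, so the result is a nonnegative flow of value $4N+1$. Every line arc carries at most one unit, except on the first and last portions of the zigzag. These carry two units and have total coordinate length at most $q^I$.

Scale this flow by $\vartheta:=(4N+1/2)/(4N+1)<1$ to meet the demand. Its cost is then at most $4N\vartheta^m+2^{2m+1}q^I$. A suitable $I=O(p)$ makes the second term at most $\vartheta^m$. Consequently,

$$\frac{C(x)}{C(f^{\rm UE})}\ge\frac{C(x)}{\alpha_pC(f^{\rm SO})}\ge\frac{\vartheta^{-m}}{2\alpha_p}.$$

As ϑ depends only on φ and $m$ grows linearly in $p$, the theorem follows. ∎

## 5. SUMMARY AND CONCLUSION

Calibrating the route-guidance system on its own traffic makes the tolerance factor a valid bound on the detours that users experience. We have determined the exact worst-case cost of doing so for the latency classes $\mathcal L_D$. With a common exponent, or with $\varphi\ge p+1$, the guarantee is at least as good as the price of anarchy. With all exponents up to $p$ and a fixed tolerance above 1, it is exponential in $p$. Equilibrium normal lengths thus have a virtue that accurate ones lack: they keep the equilibrium among the feasible solutions.

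Two questions remain open. Theorem 4.2 exhibits one bad fixed point for a single OD pair, but it gives neither uniqueness nor the exact worst-case ratio for that class of networks. Also, our upper bound concerns flows at which recalibration comes to rest. We proved that averaging runs converge on the tight instances, but we do not know whether they converge in general, or how costly a run that fails to converge could be.
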